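# The Exchange Rate between Attribute Obfuscation and Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiding one sensitive attribute is a weaker goal than local differential privacy (LDP), and it is expected to leave crowdsourced data more useful. However, an encoder that hides an attribute must be fitted to the data distribution, which is what the vendor is trying to learn. We determine how much the weaker goal gains when the distribution is unknown. Suppose the vendor holds $m\le n$ raw training records and collects obfuscated messages from $n$ users in $r$ rounds. For failure probability slightly below $n^{-2}$, we prove that the vendor's entire view can be simulated by an LDP protocol with the same training records and

$$N=n^2\big(\max\{m,1\}/n\big)^{2^{1-r}}$$

users, up to factors polynomial in $r$, $\log n$ and the record length. We also give a protocol that attains this rate. Without raw data, $n$ obfuscating users are therefore worth $n,\ n^{3/2},\ n^{7/4},\dots$ locally private users in $1,2,3,\dots$ rounds. As consequences, we obtain the minimax rate of distribution estimation under attribute obfuscation, and we show that the learnable concept classes are exactly those learnable from statistical queries.

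## 1 Introduction

A user who contributes data to a machine learning service may accept its use for modeling and still wish to hide an attribute such as her age. Zhao, Chi, Tian and Gordon [1] formalize this goal through the advantage of an adversary who tries to infer the attribute from the released representation. They bound the error of every such adversary, and they prove a trade-off between the advantage and task accuracy. They also argue that attribute obfuscation permits better accuracy than differential privacy, and support this with experiments. They leave open a formal connection between attribute inference and membership inference, the attack that differential privacy is designed to resist.

These guarantees are stated in terms of the true data distribution, and a vendor who knew that distribution would have no need to collect training data. A vendor who does not know it has two sources of information. One is a raw training sample, as in [1]. The other is the obfuscated messages of earlier users. Each source certifies only so much, while the adversary may know the distribution exactly. This raises the following question:

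> *If the attribute must be protected whatever the data distribution is, how much more can a vendor learn under attribute obfuscation than under local differential privacy?*

**Our Contributions** We answer this question up to logarithmic factors, for any polylogarithmic number of rounds. First, we construct a protocol in which users hide their records among decoys, and each round certifies that fewer decoys suffice in the next (Theorem 3.1). Second, we prove that every obfuscating protocol, for every task, can be simulated by an LDP protocol with about $N$ users (Theorem 3.2). Protection against attribute inference can thus be upgraded to differential privacy, and the first result shows that the price of the upgrade is optimal.

For the usual pipeline, in which an encoder is trained on $m$ records and then deployed, one obfuscating user is worth at most about $m$ locally private users. With no raw data we obtain the following rates, each tight up to logarithmic factors.

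| Rounds | 1 | 2 | 3 | $\log_2\log_2 n+O(1)$ |
|---|---|---|---|---|
| LDP users needed to replace $n$ users | $n$ | $n^{3/2}$ | $n^{7/4}$ | $n^2$ |
| Users needed to learn a $k$-ary distribution | $k^2$ | $k^{4/3}$ | $k^{8/7}$ | $k$ |
| Users needed to learn a parity on $b$ bits | $2^b$ | $2^{2b/3}$ | $2^{4b/7}$ | $2^{b/2}$ |

Under LDP, the last two tasks need $\Omega(k^2)$ and $\Omega(2^b)$ users however many rounds are used.

## 2 Preliminaries

**Problem Setup** As in [1], there is a vendor and there are data owners, whom we call users. Each user holds an independent record $W=(X,Y,A)$ with a binary sensitive attribute $A$, and sends one message. The adversary has unlimited computing power, knows the data distribution, and sees everything the vendor sees. It has no other information about individual users.

**Notation** Records lie in a set $\mathcal W$ with $|\mathcal W|\le 2^d$, and $A(w)$ is the attribute of the record $w$. A distribution $\mathcal D$ on $\mathcal W$ is *$\rho$-balanced* if both values of $A$ have probability at least $\rho$. We write $\mathbf 1_w$ for the point mass at $w$, and $\langle f,g\rangle=\sum_w f(w)g(w)$. Norms are unweighted.

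An *encoder* $K$ maps $w$ to the message $z$ with probability $K(w,z)$. The induced distribution is $(K\mathcal D)(z)=\sum_w\mathcal D(w)K(w,z)$. For continuous messages, read $K(w,z)$ as a density with respect to $\sum_wK(w,\cdot)$, and read sums over $z$ as integrals.

**Definition 2.1 (Protocol).** In an *$(m,n,r)$-protocol*, the vendor receives $m$ raw records drawn i.i.d. from $\mathcal D$. Another $n$ users, with i.i.d. records $W_i\sim\mathcal D$, are divided in advance into batches $I_1,\dots,I_r$. In round $j$ the vendor chooses an encoder $K_i$ for each $i\in I_j$, using its coins and everything it has seen. User $i$ returns $Z_i\sim K_i(W_i,\cdot)$. The *view* $V$ consists of the coins, the raw records and all messages.

**Definition 2.2 (Obfuscation).** A protocol is *$(\varepsilon,\delta)$-obfuscating* if, for every $\frac14$-balanced $\mathcal D$, every user $i$, every $a\in\{0,1\}$ and every test $h$,

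$$\Pr(h(V)=1\mid A_i=a)\le e^{\varepsilon}\Pr(h(V)=1\mid A_i=1-a)+\delta .$$

It is *$\varepsilon$-LDP* if every encoder it uses satisfies $K(w,z)\le e^\varepsilon K(w',z)$ for all $w,w',z$. Neither notion protects the $m$ training records.

For $\varepsilon=0$, obfuscation says that the inference advantage of [1] is at most $\delta$. That condition alone permits each user to publish her record with probability $\delta$. The two-parameter form excludes such exposure through a small $\delta$, while still allowing informative messages.

**Proposition 2.1.** *Every $\varepsilon$-LDP protocol is $(\varepsilon,0)$-obfuscating. For an $(\varepsilon,\delta)$-obfuscating protocol and a $\frac14$-balanced $\mathcal D$, every test has advantage at most $\varepsilon+\delta$ and satisfies*

$$\Pr(h(V)=1,\,A_i=a)\le 3e^{\varepsilon}\Pr(h(V)=1,\,A_i=1-a)+\delta. \tag{1}$$

## 3 Main Results

Unless stated otherwise, $0\le m\le n$ and $1\le r\le n$. Let $\bar m=\max\{m,1\}$ and define

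$$x_1=\bar m,\qquad x_{j+1}=\sqrt{n\,x_j},\qquad N=n\,x_r=n^2(\bar m/n)^{2^{1-r}}. \tag{2}$$

The sequence $x_j$ is nondecreasing and at most $n$. Both halves of our analysis concern the same quantity: before round $j$, the vendor can detect a record whose mass is well above $1/x_j$, but cannot rule out an added record whose mass is well below it. All proofs are in the appendix.

### 3.1 Formal Guarantees without Knowing the Distribution

Given $\kappa>0$ and an *envelope* $b:\mathcal W\to(0,\infty)$, the *decoy encoder* releases the count vector $Z=\mathbf 1_W+\Pi$, where the entries $\Pi(w)\sim\mathrm{Poisson}(\kappa b(w))$ are independent. In words, the user hides her record in an unordered list of decoys. This is a Poisson version, with nonuniform decoys, of the tupling mechanism of Kawamoto and Murakami [2].

**Lemma 3.1.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $\kappa=200\varepsilon^{-2}\ln(8/\delta)$. If $\mathcal D$ is $\frac14$-balanced and $b\ge\mathcal D$ pointwise, then for every event $E$ and $a\in\{0,1\}$,*

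$$\Pr(Z\in E\mid A=a)\le e^\varepsilon\Pr(Z\in E\mid A=1-a)+\delta/2 .$$

The envelope $b\equiv1$ is always safe, but it is very noisy. The messages it produces can be used to certify a smaller envelope, and this step can be repeated. Put $\ell=\ln(4r2^d/\delta)$, $\Lambda=1024\,r\kappa\ell$ and $\theta_j=\Lambda/x_j$. Our protocol is as follows.

1. Let $\widehat{\mathcal D}_0$ be the empirical distribution of the training sample, or $0$ if $m=0$. Use batches of size at least $\lfloor n/r\rfloor$.
2. In round $j$, every user in $I_j$ applies the decoy encoder with envelope $b_j=2(\max\{\widehat{\mathcal D}_{j-1},0\}+\theta_j)$. The vendor computes $\widehat{\mathcal D}_j=|I_j|^{-1}\sum_{i\in I_j}Z_i-\kappa b_j$.
3. Output $\widehat{\mathcal D}_r$.

**Theorem 3.1.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$, this protocol is $(\varepsilon,\delta)$-obfuscating. For every $\mathcal D$ and every fixed $\varphi:\mathcal W\to\mathbb R$, with probability at least $1-\delta$,*

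$$\big|\langle\widehat{\mathcal D}_r-\mathcal D,\varphi\rangle\big|\le\Lambda\left(\sqrt{\frac{\langle\mathcal D,\varphi^2\rangle}{n}}+\frac{\|\varphi\|_2}{\sqrt N}\right).$$

**Remark** The first term is the sampling error of $n$ raw records. The second has the form of the error of an LDP histogram, with $N$ users in place of $n$. The protocol never refers to $A$, so it protects every balanced binary attribute of the record at once.

### 3.2 Inherent Trade-off between Sample Size and Attribute Obfuscation

We now show that no protocol improves on the rate $N$, for any task. We first bound the information in each message, and then simulate messages of bounded information under LDP.

**Definition 3.1 (Excess).** For $M\ge1$, the *excess* of an encoder $K$ under $\mathcal D$ is

$$\mathrm{Exc}_M(K)=\Pr\big(K(W,Z)>M\cdot(K\mathcal D)(Z)\big),\qquad W\sim\mathcal D,\ Z\sim K(W,\cdot).$$

This is the probability that the pointwise mutual information between record and message exceeds $\ln M$. Obfuscation constrains only the information about $A$. Because it must hold for every distribution, however, it limits the information about the whole record.

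**Lemma 3.2.** *Run an $(\varepsilon,\delta)$-obfuscating protocol, $0<\delta<1$, on a $\frac13$-balanced $\mathcal D$. Let $p=8+\ln(1/\delta)$ and $M_j=36e^{2\varepsilon}p^2x_j$. Then*

$$\sum_{j=1}^r\sum_{i\in I_j}\mathbb E\,\mathrm{Exc}_{M_j}(K_i)\le42\,e^\varepsilon rp^2n^2\delta .$$

The idea is to add mass $\gamma$ to a single record. If earlier messages have likelihood ratios at most $M_{j-1}$, they cannot reliably detect the change when $n\gamma^2M_{j-1}\lesssim1$. The next encoders must then protect the owners of that record without knowing which record it is. This forces $M_j\lesssim1/\gamma\approx\sqrt{nM_{j-1}}$, which is the recursion (2).

A cruder bound remains useful for larger $\delta$.

**Lemma 3.3.** *Run an $(\varepsilon,\delta)$-obfuscating protocol on a $\frac13$-balanced $\mathcal D$, where $m>n$ is also allowed. For every integer $s\ge(m+n)^2$ and every user $i$,*

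$$\mathbb E\,\mathrm{Exc}_{24e^\varepsilon s}(K_i)\le32\delta+6e^\varepsilon(m+n)/s .$$

**Remark** Take $\varepsilon=0$ and $n=1$. Suppose a deterministic feature map is learned from $m$ records and has advantage at most $\delta$ under every balanced distribution. Then, except with probability $32\delta+6/(m+1)$, a user's feature value has mass at least $1/(24(m+1)^2)$. A distribution-free guarantee thus forces a deterministic representation to be essentially discrete.

**Lemma 3.4 (Key lemma).** *Let $M\ge1$, $\beta\in(0,\frac12)$ and $\lambda=d+\ln(nM/\beta)$. Given at most $n$ encoders $K_i$, there is a one-round $1$-LDP protocol with no training sample and $O((nM+M^2)\lambda^3/\beta^2)$ users with the following property. For every $\mathcal D$, its output is within total variation distance*

$$6\beta+6\ln(n/\beta)\sum_i\mathrm{Exc}_M(K_i)$$

*of the product distribution $\bigotimes_iK_i\mathcal D$.*

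The simulator knows neither the distributions $K_i\mathcal D$ nor any good proposal distribution for them. It produces all $n$ messages together, at a cost of about $M$ users per message when $M\le n$. Combining it with Lemma 3.2 gives our main theorem.

**Theorem 3.2.** *For every $\varepsilon\ge0$ there is $c>0$ such that the following holds. Let $\beta\in(0,\frac12)$ and*

$$\delta\le\frac{c\beta}{rn^2\ln^3(n/\beta)} .$$

*For every $(\varepsilon,\delta)$-obfuscating $(m,n,r)$-protocol there is a $1$-LDP $(m,T,r)$-protocol with*

$$T\le N\cdot\mathrm{poly}(r,d,\log n,1/\beta)$$

*whose output is within total variation distance $\beta$ of the view $V$, for every $\frac13$-balanced $\mathcal D$.*

The simulation remains polynomial for almost every $\delta$ at which users are unlikely to be exposed.

**Theorem 3.3.** *If only $\delta\le c\beta/(n\ln(n/\beta))$, the same conclusion holds with $T\le n^4\cdot\mathrm{poly}(r,d,\log n,1/\beta)$.*

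**Remark** Both theorems use only adversaries who see one user's encoder and message. They therefore apply even if the training sample is kept secret. The limit they describe differs from the trade-off in [1], which vanishes when $Y$ is independent of $A$. Ours persists even when $A$ is independent of $(X,Y)$, because the vendor cannot verify that independence.

## 4 Applications

We apply the main results to two questions.

**Q1** Is the exchange rate $N$ attained on natural tasks?

**Q2** Which concept classes can be learned from polynomially many obfuscating users?

For Q1, fix $\varepsilon>0$ and $\delta=n^{-c_0}$ with a constant $c_0>2$. Let $r\le\log^{O(1)}n$ and let $n$ be large. A tilde hides factors polynomial in $d$ and $\log n$.

**Tightness of the Exchange Rate (Q1)** Let $\mathcal W=[k]\times\{0,1\}$. Let $\alpha^*$ be the smallest $\ell_1$ error to which an $(\varepsilon,\delta)$-obfuscating $(m,n,r)$-protocol can estimate every $\mathcal D$ with probability $9/10$.

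**Corollary 4.1.** $\displaystyle\alpha^*=\widetilde\Theta\Big(\min\Big\{1,\ \sqrt{k/n}+k/\sqrt N\Big\}\Big).$

Thus obfuscation reaches any fixed accuracy on alphabets of size $k=\widetilde\Omega(\sqrt N)$. The proof also shows that an LDP protocol with $m\le k/100$ raw records needs $\Omega(k^2)$ users to reach error below $1/30$. Since $N\ge n\bar m$, Theorem 3.2 is tight whenever $m\le n^{1-\Omega(1)}$.

The same rate governs a supervised task. Let $X$ be uniform on $\{\pm1\}^b$, let $Y=\prod_{t\in S}X_t$ for an unknown $S\subseteq[b]$, and let $A$ be an independent fair bit.

**Corollary 4.2.** *For $m=0$, an obfuscating protocol can identify $S$ with probability $9/10$ if $N\ge2^b\,\mathrm{poly}(b,\log n)$. No obfuscating protocol can do so if $N\le2^b/\mathrm{poly}(b,\log n)$.*

**Learnability (Q2)** Here $m=0$, the number of rounds is unrestricted, and running time is ignored.

**Corollary 4.3.** *Fix $\varepsilon>0$. A concept class is PAC learnable by $(\varepsilon,\delta)$-obfuscating protocols with polynomially many users $n$ and $\delta=o(1/(n\log n))$ if and only if it is learnable from polynomially many statistical queries of inverse polynomial tolerance.*

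The condition on $\delta$ is optimal up to logarithmic factors. If $\delta=\omega(\log n)/n$, users may publish about $\delta n$ raw records. These determine a parity on $\omega(\log n)$ bits, which takes $n^{\omega(1)}$ users under LDP.

## 5 Related Work

**Attribute Obfuscation** Definition 2.2 is an instance of Pufferfish privacy [3]. The closest earlier result is due to Lopuhaä-Zwakenberg and Goseling [4]. They show that a fixed encoder that is $(\varepsilon,0)$-obfuscating for all distributions is $2\varepsilon$-LDP, which corresponds to $m=0$, $r=1$, $\delta=0$ here. They also design encoders from a public sample. Grosse et al. [5] do so for pointwise maximal leakage, and Diaz et al. [6] bound the effect of estimating the distribution. These works do not bound what arbitrary data-dependent encoders can gain over LDP.

Kawamoto and Murakami [2] prove that uniform decoys protect distributions with small point masses, and Lemma 3.1 is a variant of their theorem. Jayawardana et al. [7] propose calibrating later collection from earlier responses. To our knowledge, the rate (2) and its converse are new.

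**Differential Privacy** Kasiviswanathan et al. [8] prove that local protocols on i.i.d. data and statistical query algorithms simulate each other with polynomial overhead. The LDP lower bounds used in Section 4 are standard [8, 9], and we include short proofs in the forms we need. Joseph et al. [10] study interaction within LDP, and Yeom et al. [11] relate attribute and membership inference against trained models.

Several of our tools have precedents. Lemma 3.2 is analogous to the fact that a private single-message shuffle protocol uses an approximately $(\varepsilon+\ln n)$-LDP encoder [12]. Sampling from a marked Poisson process appears in [13]. Repeatedly shrinking a privately learned confidence set appears in [14], and the schedule $n^{1-2^{-j}}$ is familiar from batched bandits [15].

**Algorithmic Fairness** FARE [16] certifies fair representations by restricting the encoder to finitely many values. Lemma 3.3 shows that a restriction of this kind is necessary. Its proof adapts the resampling argument of distribution-free inference [17]. Perturbing a distribution by an undetectably small mass is also the method of McAllester and Stratos [18].

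## 6 Conclusion

When the data distribution is unknown, attribute obfuscation gains a polynomial factor over local differential privacy, and we have determined the exponent. The gain comes from raw training data or from interaction. It approaches a square after about $\log\log n$ rounds, and it does not enlarge the family of learnable concept classes.

Our simulator is not computationally efficient. We also leave open the exact exponent for $\delta$ between $n^{-2}$ and $n^{-1}$, and for polynomially many rounds.

## Broader Impact

Theorem 3.1 shows that no one has to surrender a raw record for an obfuscating encoder to be learned. Its guarantee covers balanced attributes, one message per user, and adversaries without side information about that user. Differential privacy is the appropriate protection when these assumptions are in doubt.

# Appendix

## A Technical Tools

**Lemma A.1 (Bernstein's inequality [19, Chapter 2]).** *Let $S$ be a sum of independent centered terms. Suppose each term is either bounded by $B$ in absolute value, or is the centered sum of a function $|f|\le B$ over a Poisson process of finite intensity. If $\operatorname{Var}S\le v$, then $\Pr(|S|>\sqrt{2vu}+Bu)\le2e^{-u}$ for all $u>0$.*

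**Lemma A.2.** *Poisson processes with finite intensities $\mu,\nu$ are within total variation distance $\min\{\|\mu-\nu\|_1,\ \|\sqrt\mu-\sqrt\nu\|_2\}$.*

The first bound follows by sharing the points of intensity $\min\{\mu,\nu\}$. The second follows because the Hellinger affinity of the two processes is $\exp(-\frac12\|\sqrt\mu-\sqrt\nu\|_2^2)$.

**Lemma A.3.** *For nonnegative numbers, $(\sqrt{a+b}-\sqrt{a'+b'})^2\le(\sqrt a-\sqrt{a'})^2+(\sqrt b-\sqrt{b'})^2$.*

This is the reverse triangle inequality in $\mathbb R^2$.

## B Missing Proofs

We use the following observation twice. The history $H$ before user $i$'s round is independent of $W_i$. Given $(H,Z_i)$, the rest of the view is also independent of $W_i$.

### Proof of Proposition 2.1

For an LDP protocol, the laws of $Z_i$ given $(H,A_i=0)$ and $(H,A_i=1)$ are within a factor $e^\varepsilon$ of each other. The observation extends this to $V$.

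Next, let $q_a=\Pr(h(V)=1\mid A_i=a)$. Then $q_{1-a}\ge e^{-\varepsilon}(q_a-\delta)$, so $q_a-q_{1-a}\le1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$. For (1), multiply the defining inequality by $\Pr(A_i=a)\le3\Pr(A_i=1-a)$. ∎

### Proof of Lemma 3.1

Let $P_0$ be the law of $\Pi$, and let $\mathcal D_a$ be the law of $W$ given $A=a$. The Poisson mass function gives $\Pr(Z=z\mid W=w)=P_0(z)\,z(w)/(\kappa b(w))$. Hence

$$\Pr(Z=z\mid A=a)=P_0(z)R_a(z),\qquad R_a(z)=\sum_w\frac{\mathcal D_a(w)}{\kappa b(w)}\,z(w).$$

Since $\mathcal D_a\le4\mathcal D\le4b$, every coefficient of $R_a$ is at most $4/\kappa$. So $R_a(\Pi)$ has mean $1$ and variance at most $4/\kappa$, and $0\le R_a(Z)-R_a(\Pi)\le4/\kappa$.

Apply Lemma A.1 with $u=\ln(8/\delta)$. Whatever $W$ is, with probability at least $1-\delta/2$ we have, for both $a$,

$$|R_a(Z)-1|\le\sqrt{8u/\kappa}+8u/\kappa\le\varepsilon/4 .$$

For such messages, $R_a/R_{1-a}\le(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$. ∎

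### Proof of Theorem 3.1

Call round $j$ *ready* if $|\widehat{\mathcal D}_{j-1}-\mathcal D|\le(\mathcal D+\theta_j)/2$ pointwise. In that case

$$\mathcal D+\theta_j\le b_j\le3(\mathcal D+\theta_j).$$

If $m=0$, round 1 is ready because $\theta_1\ge1$. If $m\ge1$, Lemma A.1 gives, for each $w$ and with probability at least $1-2e^{-\ell}$,

$$|\widehat{\mathcal D}_0(w)-\mathcal D(w)|\le\sqrt{2\mathcal D(w)\ell/m}+\ell/m\le\mathcal D(w)/2+2\ell/m\le(\mathcal D(w)+\theta_1)/2 .$$

Now condition on a history for which round $j$ is ready. The variable $|I_j|\langle\widehat{\mathcal D}_j-\mathcal D,\varphi\rangle$ satisfies the hypotheses of Lemma A.1 with $B=2\|\varphi\|_\infty$. Its variance is at most

$$|I_j|\,\langle\mathcal D+\kappa b_j,\varphi^2\rangle\le4\kappa|I_j|\,\langle\mathcal D+\theta_j,\varphi^2\rangle.$$

Since $|I_j|\ge n/(2r)$, with probability at least $1-2e^{-\ell}$,

$$|\langle\widehat{\mathcal D}_j-\mathcal D,\varphi\rangle|\le\frac18\sqrt{\frac{\Lambda\langle\mathcal D+\theta_j,\varphi^2\rangle}{n}}+\frac{\Lambda\|\varphi\|_\infty}{256\,n}. \tag{3}$$

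By (2), $\sqrt{\Lambda\theta_j/n}=\theta_{j+1}$ and $\Lambda/n\le\theta_{j+1}$. For $\varphi=\mathbf 1_w$, the right side of (3) is therefore at most

$$\tfrac18\sqrt{\mathcal D(w)\theta_{j+1}}+\tfrac18\theta_{j+1}+\tfrac1{256}\theta_{j+1}\le(\mathcal D(w)+\theta_{j+1})/2 .$$

By a union bound, all $r$ rounds are ready except with probability $2r2^de^{-\ell}=\delta/2$.

*Obfuscation.* Fix $i\in I_j$. Whether round $j$ is ready depends only on $H$, which is independent of $A_i$. For a ready history, Lemma 3.1 applies to $Z_i$, and the observation extends it to $V$. The remaining histories add at most $\delta/2$.

*Accuracy.* Apply (3) with $j=r$, which fails with probability at most $2e^{-\ell}\le\delta/2$. The stated bound follows from $\sqrt{\Lambda\theta_r/n}=\Lambda/\sqrt N$ and $\|\varphi\|_\infty/n\le\|\varphi\|_2/\sqrt N$. ∎

### Proof of Lemma 3.2

Fix a record $w$ and let $a=A(w)$. For $i\in I_j$ define

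$$P_i=K_i\mathcal D,\qquad B_i=\{z:K_i(w,z)>M_jP_i(z)\},\qquad\eta_i=K_i(w,B_i).$$

Then $P_i(B_i)\le\eta_i/M_j$. Let $S_j=\sum_{i\in I_j}\eta_i$ and $n_j=|I_j|$. It suffices to prove the stated bound for $\sum_j\mathbb ES_j$, and then to average over $w\sim\mathcal D$.

Put

$$\gamma_j=6e^\varepsilon/M_j=1/(6e^\varepsilon p^2x_j).$$

Let $G_j$ be the event that $p\gamma_lS_l\le1/r$ for all $l\le j$, with $G_0$ the sure event. In Steps 1 and 2, fix $j$ and write $\gamma=\gamma_j$.

*Step 1: the excess is small under a perturbed distribution.* The distribution $\mathcal D'=(1-\gamma)\mathcal D+\gamma\mathbf 1_w$ is $\frac14$-balanced. Let $\mathbb E'$ denote expectation when the protocol runs on $\mathcal D'$. The quantities $P_i,B_i,\eta_i$ are still defined using $\mathcal D$.

For $i\in I_j$, consider the test that accepts when $Z_i\in B_i$. It accepts with $A_i=a$ with probability at least $\gamma\,\mathbb E'\eta_i$. It accepts with $A_i=1-a$ with probability at most $\mathbb E'P_i(B_i)\le\mathbb E'\eta_i/M_j$. By (1), $\gamma\,\mathbb E'\eta_i\le\frac\gamma2\mathbb E'\eta_i+\delta$. Hence

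$$\mathbb E'S_j\le2n_j\delta/\gamma. \tag{4}$$

*Step 2: earlier rounds cannot rule out the perturbation.* For users $i$ in rounds before $j$, let

$$\rho_i=\frac{K_i(w,Z_i)}{P_i(Z_i)}\,\mathbb I(Z_i\notin B_i),\qquad y_i=\gamma(\rho_i-1),\qquad\Gamma=(1-\gamma)^m\prod_i(1+y_i).$$

We have $\mathcal D'\ge(1-\gamma)\mathcal D$ and $K_i\mathcal D'=(1-\gamma)P_i+\gamma K_i(w,\cdot)$. So $\Gamma$ is a lower bound on the likelihood ratio of the history under $\mathcal D'$ versus $\mathcal D$. As $S_j\ge0$ is a function of that history,

$$\mathbb E[\Gamma S_j]\le\mathbb E'S_j. \tag{5}$$

Under $\mathcal D$, given the past, $\rho_i$ has mean $1-\eta_i$ and lies in $[0,M_{j-1}]$. Thus $y_i$ has conditional mean $-\gamma\eta_i$ and conditional second moment at most $2\gamma^2M_{j-1}$.

Since $p\ge8$ and $p\gamma\le1/48$, Taylor's theorem gives $(1+y)^{-p}\le1-py+p^2y^2$ for all $y\ge-\gamma$. For $j\ge2$, the recursion (2) gives $p^2\gamma^2M_{j-1}=x_{j-1}/x_j^2=1/n$. Therefore

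$$\mathbb E[(1+y_i)^{-p}\mid\text{past}]\le\exp(p\gamma\eta_i+2/n).$$

It follows that $\prod_i(1+y_i)^{-p}\exp(-p\gamma\eta_i-2/n)$ has expectation at most $1$. For $j=1$ this product is empty.

On $G_{j-1}$ we have $p\gamma\sum_i\eta_i\le1$, because $\gamma\le\gamma_l$ for $l<j$. Also $(1-\gamma)^{-mp}\le e$, because $m\le x_j$ gives $mp\gamma\le1/48$. Hence $\mathbb E[\Gamma^{-p};G_{j-1}]\le e^4$, and Markov's inequality gives

$$\Pr(G_{j-1},\ \Gamma<1/e)\le e^{4-p}\le\delta .$$

Combining this with (4), (5) and $S_j\le n_j$,

$$\mathbb E[S_j;G_{j-1}]\le e\,\mathbb E'S_j+n_j\delta\le6n_j\delta/\gamma_j. \tag{6}$$

*Step 3: summing over rounds.* By (6) and Markov's inequality, $\Pr(G_{j-1}\setminus G_j)\le6rpn_j\delta$. So $\Pr(G_j^c)\le6rpn\delta$ for every $j$. Using (6) again,

$$\sum_j\mathbb ES_j\le6n\delta/\gamma_r+6rpn^2\delta\le42e^\varepsilon rp^2n^2\delta.\qquad∎$$

### Proof of Lemma 3.3

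Let $t=m+n$ and $M=24e^\varepsilon s$. Draw $w_1,\dots,w_s$ i.i.d. from $\mathcal D$, and run the protocol on

$$\mathcal D'=\tfrac34\mathcal D+\tfrac1{4s}\textstyle\sum_k\mathbf 1_{w_k}.$$

This distribution is always $\frac14$-balanced. Generate each record from an independent index: index $0$, of probability $3/4$, gives a fresh draw from $\mathcal D$, and index $k\ge1$ gives $w_k$. Let $J$ be the index of user $i$. Call the training records and the records of previous rounds *earlier*.

Fix $a$, and write $K=K_i$ and $P=K\mathcal D$. Let $B_k=\{z:K(w_k,z)>MP(z)\}$ if $A(w_k)=a$, and let $B_k=\emptyset$ otherwise. By symmetry, $u=\mathbb E'K(w_k,B_k)$ does not depend on $k$, where $\mathbb E'$ also averages over $w_1,\dots,w_s$.

Consider the test $Z_i\in\bigcup_kB_k$. It accepts with $A_i=a$ with probability at least $u/4$.

To bound acceptance with $A_i=1-a$, note that $J$ is nonzero and equal to an earlier index with probability at most $t/(16s)$. Condition on any values of the indices for which this does not happen. For each $k\ne J$, the record $W_i$ then has law $\mathcal D$ and is independent of $(K,w_k)$. So the conditional probability of $Z_i\in B_k$ is the conditional mean of $P(B_k)\le K(w_k,B_k)/M$. For $k=J$, the set $B_k$ is empty when $A_i=1-a$.

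The test therefore accepts with $A_i=1-a$ with probability at most $t/(16s)+su/M$. Averaging (1) over $w_1,\dots,w_s$ gives

$$\frac u4\le\frac{3e^\varepsilon t}{16s}+\frac u8+\delta,\qquad\text{so}\qquad u\le8\delta+\frac{3e^\varepsilon t}{2s}.$$

With probability at least $1-t^2/(32s)-t/(4s)\ge1/2$, the nonzero earlier indices are distinct and differ from $1$. Given such indices, $K$ has the same law as in a run on $\mathcal D$, and $w_1\sim\mathcal D$ is independent of it. Hence records with attribute $a$ contribute at most $2u$ to $\mathbb E\,\mathrm{Exc}_M(K_i)$. Summing over $a$ proves the lemma. ∎

### Proof of Lemma 3.4

Let $L=\ln(n/\beta)$ and $T=\lceil C(nM+M^2)\lambda^3/\beta^2\rceil$, where $C$ is a large absolute constant. Put $K_i^*(z)=\max_wK_i(w,z)$, so that $\sum_zK_i^*(z)\le2^d$. Define

$$R^2=24nLM+54M^2\ln(2^{d+1}/\beta),\qquad\sigma^2=128R^2\ln(2T/\beta).$$

*The simulator.*

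1. The vendor draws a Poisson process of *candidates* $c=(i,z,v)$, with intensity $L\,dv$ on $0<v\le2K_i^*(z)$ for each $(i,z)$. The expected number of candidates is at most $2^{d+1}nL$. Define the vector $g(w)$ by $g_c(w)=\min\{K_i(w,z)/v,\ 6M\}$.
2. Let $\mathcal G=\mathcal N(0,\sigma^2I)$, and let $f_w$ be the density of $\mathcal N(g(w),\sigma^2I)$ with respect to $\mathcal G$. Let $\bar f_w$ be $f_w$ clipped to $[e^{-1/4},e^{1/4}]$. Each of the $T$ users, holding a record $w$, sends a vector whose density with respect to $\mathcal G$ is proportional to $\bar f_w$.
3. The vendor accepts $c$ if coordinate $c$ of the average message is at least $1$. For each $i$, it outputs the $z$ of a uniformly chosen accepted candidate with index $i$, or an arbitrary value if there is none.

The normalized densities in step 2 lie in $[e^{-1/2},e^{1/2}]$, so the protocol is $1$-LDP.

*Step 1: an ideal experiment.* For fixed $w$, the squared norm $\|g(w)\|_2^2$ is a sum over the Poisson process with terms at most $36M^2$. Since $\int_0^\infty\min\{K/v,6M\}^2dv=12MK$, its mean is at most $12nLM$. Its variance is at most $36M^2$ times its mean. By Lemma A.1 and a union bound, $\|g(w)\|_2\le R$ for all $w$, except with probability $\beta$.

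On this event, let $\tau=\|g(w)\|_2/\sigma\le1/2$. The variable $\ln f_w$ has law $\mathcal N(\tau^2/2,\tau^2)$ under $f_w\,d\mathcal G$ and law $\mathcal N(-\tau^2/2,\tau^2)$ under $\mathcal G$. The Gaussian tail bound gives

$$\int|f_w-\bar f_w|\,d\mathcal G\le\Pr_{f_wd\mathcal G}\big(\ln f_w>\tfrac14\big)+\Pr_{\mathcal G}\big(\ln f_w<-\tfrac14\big)\le2e^{-1/(128\tau^2)}\le\beta/T .$$

Normalizing changes $\bar f_w$ by at most the same amount in $L^1(\mathcal G)$. So, at a total variation cost of $2\beta$, we may assume that every user sends an exact $\mathcal N(g(w),\sigma^2I)$ vector.

Coordinate $c$ of the average message is then $q_c=T^{-1}\sum_{t=1}^Tg_c(W_t)$ plus independent $\mathcal N(0,\sigma^2/T)$ noise. Clip each noise to $[-\frac12,\frac12]$. This changes some noise with probability at most $2^{d+2}nL\,e^{-T/(8\sigma^2)}$. For large $C$ this is at most $\beta$, because $R^2=O((nM+M^2)\lambda)$ and $\ln(2T/\beta)=O(\lambda+\ln C)$.

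At total cost $3\beta$, we may therefore assume that $c$ is accepted exactly when $q_c\ge\xi_c$. Here the marks $\xi_c\in[\frac12,\frac32]$ are i.i.d. with mean $1$. Let $\omega=\mathbb E[1/\xi]\in[1,2]$. Given the records, the accepted pairs $(i,z)$ form a Poisson process of intensity $\omega L\nu_i(z)$, where

$$\nu_i(z)=\omega^{-1}\,\mathbb E_\xi\,\mathrm{Leb}\{0<v\le2K_i^*(z):q_{(i,z,v)}\ge\xi\}.$$

*Step 2: the accepted intensity.* Fix $i$ and drop it from the notation, writing $P=K\mathcal D$. Split $K=K^\circ+K^\times$, where $K^\circ(w,z)=K(w,z)\,\mathbb I(K(w,z)\le MP(z))$. Let $P^\circ,P^\times$ be the averages of these two parts over $\mathcal D$. Let $\widehat P^\circ,\widehat P^\times$ be their averages over the $T$ records. Then

$$\|P^\times\|_1=\mathbb E\|\widehat P^\times\|_1=\mathrm{Exc}_M(K).$$

We claim that, at every $z$,

$$\nu\le\widehat P^\circ+\widehat P^\times,\qquad\text{and}\qquad\nu\ge\widehat P^\circ\ \text{ if }\ \widehat P^\circ\ge P/4. \tag{7}$$

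The first bound holds because $q_{(z,v)}\le(\widehat P^\circ+\widehat P^\times)/v$.

For the second, we may assume $\widehat P^\circ>0$. The value $v_0=\widehat P^\circ/\xi$ lies in $[P/6,\,2K^*]$. Hence $K^\circ(w,z)/v_0\le6M$ for every $w$, which gives $q_{(z,v_0)}\ge\widehat P^\circ/v_0=\xi$. As $q$ is nonincreasing in $v$, every $v\le v_0$ is accepted. Taking the expectation over $\xi$ proves (7).

*Step 3: comparison with the target.* Let $\Delta=\|\sqrt{\widehat P^\circ}-\sqrt{P^\circ}\|_2^2$. We have $\operatorname{Var}\widehat P^\circ(z)\le MP(z)P^\circ(z)/T$. Together with $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, this gives $\mathbb E\Delta\le M/T$.

Put $\mu=\widehat P^\circ+P^\times$. By Lemma A.3,

$$\|\sqrt\mu-\sqrt P\|_2^2\le\Delta,\qquad\big\|\sqrt{\widehat P^\circ}-\sqrt P\big\|_2^2\le\Delta+\|P^\times\|_1 .$$

Where $\widehat P^\circ<P/4$, we have $\widehat P^\circ\le(\sqrt P-\sqrt{\widehat P^\circ})^2$. So (7) yields $\|\nu-\widehat P^\circ\|_1\le\|\widehat P^\times\|_1+\Delta+\|P^\times\|_1$, and therefore

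$$\mathbb E\|\nu-\mu\|_1\le3\,\mathrm{Exc}_M(K)+M/T .$$

Apply Lemma A.2 to pass from the intensities $\omega L\nu_i$ to $\omega L\mu_i$, and then to $\omega LP_i$. Average over the records, using Jensen's inequality. The accepted process is within total variation distance

$$6L\sum_i\mathrm{Exc}_M(K_i)+\frac{2LnM}{T}+\sqrt{\frac{2LnM}{T}}\ \le\ 6L\sum_i\mathrm{Exc}_M(K_i)+2\beta$$

of a Poisson process with intensity $\omega LP_i(z)$.

In that process, every index receives a point except with probability $ne^{-L}=\beta$. Given this, the chosen points are independent with laws $P_i$. Adding the errors $3\beta$, $2\beta$ and $\beta$ proves the lemma. ∎

### Proof of Theorems 3.2 and 3.3

The simulator runs the vendor's algorithm on its own training sample. It produces the messages of each round by Lemma 3.4, with fresh users and parameter $\beta'=\beta/(12r)$. Let $L=\ln(n/\beta')=O(\ln(n/\beta))$.

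Couple the real and simulated runs round by round until they first differ. Their distance is at most the sum of the conditional distances of the rounds, each averaged over the *real* history. It is therefore at most

$$\beta/2+6L\sum_i\mathbb E\,\mathrm{Exc}_{M(i)}(K_i), \tag{8}$$

where $M(i)$ is the value of $M$ used in user $i$'s round.

For Theorem 3.2, increase $\delta$ to the stated threshold, so that $p=O(\ln(n/\beta)+\ln(1/c))$. Use $M_j$ in round $j$. By Lemma 3.2, the second term of (8) is at most

$$252\,e^\varepsilon Lrp^2n^2\delta=O\big(e^\varepsilon c\ln^2(1/c)\big)\,\beta.$$

This is at most $\beta/2$ for small $c$. Since $x_j\le x_r\le n$, we have $nM_j+M_j^2=O(e^{4\varepsilon}p^4N)$, which gives the bound on $T$.

For Theorem 3.3, take $s=\lceil288e^\varepsilon n^2L/\beta\rceil$ and use $M=24e^\varepsilon s$ in every round. By Lemma 3.3, the second term of (8) is at most $192Ln\delta+\beta/4$. This is at most $\beta/2$ for small $c$. Finally, $nM+M^2=O(e^{4\varepsilon}n^4L^2/\beta^2)$. ∎

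### Proof of Corollary 4.1

*Upper bound.* Apply Theorem 3.1 with parameters $\min\{\varepsilon,1\}$ and $\min\{\delta,1/(20k)\}$ to each of the $2k$ indicator functions. Summing and using Cauchy–Schwarz gives $\ell_1$ error at most $\Lambda(\sqrt{2k/n}+2k/\sqrt N)$. The zero vector always has error $1$.

*Lower bound.* For $s\in\{\pm1\}^k$ and $\alpha\le1/3$, let $\mathcal D_s(u,a)=(1+(-1)^a\alpha s_u)/(2k)$. These distributions are $\frac13$-balanced.

Suppose $s$ and $s'$ differ in one coordinate. A raw record contributes KL divergence $\frac\alpha k\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2/k$. A $1$-LDP encoder $Q$ satisfies $|Q(w,z)-Q(w',z)|\le(e-1)\min_{w''}Q(w'',z)$. So one message contributes at most

$$\chi^2(Q\mathcal D_s\,\|\,Q\mathcal D_{s'})\le(e-1)^2\alpha^2/k^2\le3\alpha^2/k^2.$$

With $m'$ raw records and $T$ locally private users, the chain rule bounds the divergence between the two views by $3\alpha^2(m'/k+T/k^2)$. Choose

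$$\alpha=\min\big\{1/3,\ \big(150(m'/k+T/k^2)\big)^{-1/2}\big\}.$$

By Pinsker's inequality, the two views are within total variation distance $1/10$.

For uniform $s$, any guess of $s_u$ is thus wrong with probability at least $0.45$. So at least a tenth of the guesses are wrong with probability at least $0.35$. Take as the guess the sign of $\widehat{\mathcal D}(u,0)-\widehat{\mathcal D}(u,1)$. Each wrong guess costs at least $\alpha/k$ in $\ell_1$ error. Hence, for some $s$, the error is at least $\alpha/10$ with probability at least $0.35$.

Theorem 3.2 with $\beta=1/10$ lets us take $(m',T)=(m,\widetilde O(N))$. This gives

$$\alpha^*=\widetilde\Omega\big(\min\{1,\sqrt{k/\bar m},\,k/\sqrt N\}\big).$$

Any protocol can also be run on $2n$ raw records, so we may take $(m',T)=(2n,0)$. This gives $\alpha^*=\Omega(\min\{1,\sqrt{k/n}\})$.

If $\bar m\le k$, the two bounds together prove the claim. If $\bar m>k$, then $N\ge nk$, so $k/\sqrt N\le\sqrt{k/n}$ and the second bound suffices. ∎

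### Proof of Corollary 4.2

Let $\mathcal U$ be the uniform distribution on the $2^{b+2}$ records, and let $\varphi_S(x,y,a)=y\prod_{t\in S}x_t$. These functions are orthonormal under $\mathcal U$, and the data distribution is $\mathcal D_S=(1+\varphi_S)\,\mathcal U$.

For the upper bound, note that $\langle\mathcal D_S,\varphi_{S'}\rangle=\mathbb I(S=S')$. Apply Theorem 3.1 with parameters $\min\{\varepsilon,1\}$ and $\min\{\delta,2^{-b}/10\}$. With probability $9/10$, all these values are estimated to within $\Lambda(n^{-1/2}+2\sqrt{2^b/N})$. Since $n\ge\sqrt N$, this is below $1/2$ once $N\ge C\Lambda^42^b$ for a large constant $C$.

For the lower bound, Bessel's inequality gives, for every $1$-LDP encoder $Q$,

$$\sum_SD_{\mathrm{KL}}(Q\mathcal U\,\|\,Q\mathcal D_S)\le\sum_z\frac{\sum_S\big(\mathbb E_{\mathcal U}[Q(W,z)\varphi_S(W)]\big)^2}{\min_wQ(w,z)}\le\sum_z\frac{\mathbb E_{\mathcal U}[Q(W,z)^2]}{\min_wQ(w,z)}\le e .$$

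By the chain rule and Pinsker's inequality, $T$ locally private users identify a uniformly random $S$ with probability at most $2^{-b}+\sqrt{eT2^{-b-1}}$. Success probability $4/5$ therefore requires $T=\Omega(2^b)$. Theorem 3.2 with $\beta=1/10$ completes the proof. ∎

### Proof of Corollary 4.3

By [8], local protocols with polynomially many i.i.d. users and statistical query algorithms with polynomially many queries of inverse polynomial tolerance simulate each other, up to any fixed error in total variation.

A statistical query learner thus yields an $\varepsilon$-LDP learner that uses fresh users for each query. By Proposition 2.1, this learner is $(\varepsilon,0)$-obfuscating.

Conversely, given an obfuscating learner, attach an independent fair bit $A$ to each labeled example. The resulting distribution is $\frac13$-balanced. Theorem 3.3 with a small constant $\beta$ gives an LDP learner with polynomially many users, and hence a statistical query learner. Its confidence can be amplified by repetition and validation. ∎
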